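# Generic transversality of conically regularized trajectories for tame least-squares problems with finitely many unknowns

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conical regularization of a linearly constrained least-squares problem satisfies an improved error estimate when the regularized trajectory is transversal to the level set of the objective. We ask how often this happens when the constraints are fixed and only the target varies. We consider finitely many unknowns, and targets for which the slack and the gradient at the solution are nonzero. For cones definable in a polynomially bounded o-minimal structure, and for pointwise constraints in $L^2$ with globally subanalytic data, we prove that transversality holds outside a closed set of lower dimension. No constraint qualification is required, and the transversality constant is at least proportional to the distance to that set. For subanalytic semi-infinite programs with continuous data and a Slater point, we deduce the exact generic convergence rate. For problems definable in an arbitrary o-minimal structure, the improved estimate holds generically up to one logarithm. A product of two exponential cones attains this logarithm on an open set of targets.

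**Keywords** Conical regularization · Henig dilating cones · Generic stability · O-minimal structures · Semi-infinite programming

**Mathematics Subject Classification** 90C31 · 90C25 · 90C34 · 03C64

## 1 Introduction

Let $U=\mathbb R^n$, let $H$ and $Y$ be real Hilbert spaces, and let $Y$ be ordered by a closed, convex, and pointed cone $C\neq\{0\}$. Fix bounded linear maps $S:U\to H$ and $G:U\to Y$, elements $z_d\in H$ and $w\in Y$, and $\kappa>0$. For each *target* $p\in U$, we consider the problem

$$\text{minimize } J_p(u)=\frac12\|Su-z_d\|^2+\frac\kappa2|u-p|^2,\quad\text{subject to } Gu\le_C w. \tag{P}$$

We assume that (P) is feasible and denote its solution by $u_0=u_0(p)$. Problem (P) is called *regular* if it has a KKT multiplier.

Conical regularization [1] is designed for problems that need not be regular. Take a unit vector $\beta^*\in Y$ that is strictly positive on $C\setminus\{0\}$, and let $\Theta=\{y\in C:\langle\beta^*,y\rangle=1\}$. The method replaces $C$ by the Henig dilating cone [2]

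$$C_\varepsilon=\operatorname{cl}\operatorname{cone}(\Theta+\varepsilon B_Y),\qquad 0<\varepsilon<1, \tag{1}$$

where $B_Y$ is the closed unit ball. We put $C_0=C$ and $F_\varepsilon=\{u: w-Gu\in C_\varepsilon\}$. The *regularized trajectory* is $\Phi(\varepsilon)=u_\varepsilon$, where $u_\varepsilon=u_\varepsilon(p)$ minimizes $J_p$ over $F_\varepsilon$. Its *value gap* is

$$\Delta_\varepsilon(p)=J_p(u_0)-J_p(u_\varepsilon).$$

Write $q=q(p)=-\nabla J_p(u_0)$ and $b=b(p)=\langle\beta^*,w-Gu_0\rangle$. We work with the open set of targets

$$\mathcal P=\{p\in U: q(p)\ne0,\ b(p)>0\}.$$

If $q=0$, the trajectory is constant, and $b=0$ means that $Gu_0=w$. Both cases are also excluded in the earlier work that we now describe.

Let $\mathbb T$ be the set of cluster points of $(u_\varepsilon-u_0)/|u_\varepsilon-u_0|$ as $\varepsilon\downarrow0$. López and Sama [3] (see also [4]) considered the condition

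$$c(p):=\min_{d\in\mathbb T}\langle q,d\rangle>0, \tag{2}$$

which we call *transversality*. In general one only has $|u_\varepsilon-u_0|=O(\sqrt{\Delta_\varepsilon})$, while (2) is equivalent to $|u_\varepsilon-u_0|=O(\Delta_\varepsilon)$. Khan and Sama [5] showed that (2) holds exactly when $u_0$ is a strict local minimizer of $-J_p$ over the trajectory. They also drew consequences for vector optimization with respect to Bishop–Phelps cones.

These criteria refer to the trajectory, which is unknown. They leave open whether (2) is the rule or the exception. We therefore ask: *if the constraints are fixed, however degenerate they may be, for which targets does (2) hold?* We are mainly concerned with two classes of problems.

- **(I)** The space $Y$ is finite-dimensional and $C$ is definable in a polynomially bounded o-minimal structure. This covers semidefinite, second-order, copositive, and power cones.
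- **(II)** $Y=L^2(T;\mathbb R^l)$ and $C=\{y:y(t)\in K\text{ a.e.}\}$. The set $T\subset\mathbb R^m$, the closed convex pointed cone $K\subset\mathbb R^l$, and the functions $w$, $\beta^*$, and $Gu$ ($u\in U$) are globally subanalytic.

Both classes satisfy the following weaker assumption.

- **(D)** The set $\{(\varepsilon,u):0\le\varepsilon<1,\ u\in F_\varepsilon\}$ is definable in an o-minimal structure.

In Theorem 3.6, we prove for classes (I) and (II) that

$$c(p)\ge c_0\operatorname{dist}(p,Z)\quad\text{for every }p\in\mathcal P,$$

where $c_0>0$ and $Z$ is closed and of dimension less than $n$. Outside $Z$, the error has the order of the computable quantity $\varepsilon\|\mu_\varepsilon\|$, where $\mu_\varepsilon$ is the regularized multiplier (Corollary 3.7). Under (D) alone, the improved estimate holds generically up to a factor $\log(1/\varepsilon)$ (Theorem 3.8). In Theorem 3.9, we determine the exact generic rate for subanalytic semi-infinite programs with continuous data and a Slater point.

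The examples show that the set $Z$ and the logarithm are both needed, and that (2) can fail generically without (D). In particular, generic transversality characterizes the polynomially bounded structures (Corollary 4.4).

Generic properties of semialgebraic optimization problems are studied in [6,7,8]. There, statements about multipliers and constraint qualifications are obtained by perturbing the constraints. We keep the constraints fixed, so multipliers may fail to exist for an open set of targets. Error bounds without constraint qualifications, such as those in [9,10], estimate the distance to the feasible set and do not compare the displacement of the minimizer with the value gap.

Our starting point is that (2) is a bound on $\nabla_p\log\Delta_\varepsilon(p)$. Bounds of this kind are known in singularity theory as the strict Thom condition. Loi [12] proved that this condition holds generically in polynomially bounded structures and can fail in the others; see [11,13] for related gradient estimates. Once the connection is made, the qualitative statement for class (I) is close to Loi's theorem.

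That theorem does not apply to class (II), where the gap need not be definable in any polynomially bounded structure (Example 4.1). We treat this class through a family of functions that is closed under integration, suprema, and infima. The piecewise affine maps used for this purpose are in the spirit of [14], and suprema of constructible functions are estimated up to constants in [15]. The idea of reading a penalty rate from the shape of the constraint near its contact set appears, for state constraints, in [16].

### Notation and preliminaries

We write $f\lesssim g$ if $f=O(g)$ as the variable decreases to $0$, and $f\asymp g$ if also $g\lesssim f$. The implied constants may depend on the target. The dual cone of $C$ is $C^*$, the projection onto $C$ is $\Pi_C$, and $\mathbf e_i$ are the coordinate vectors.

For $p\in\mathcal P$, the definition (1) gives

$$w-Gu_0+\varepsilon bB_Y\subset C_\varepsilon. \tag{3}$$

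Thus $u_0$ is a Slater point of the regularized problem, and $\Delta_\varepsilon(p)>0$. There is a multiplier $\mu_\varepsilon\in C_\varepsilon^*\subset C^*$ such that

$$J_p(u_\varepsilon)\le J_p(u)+\langle\mu_\varepsilon,Gu-w\rangle\quad\text{for every }u\in U. \tag{4}$$

O-minimal structures are always taken over the real field; see [17,18]. We use $C^2$ cell decomposition and the inequality $\dim(\operatorname{cl}X\setminus X)<\dim X$ for nonempty definable sets $X$. A definable subset of $\mathbb R^n$ of dimension less than $n$ is nowhere dense and Lebesgue null. The globally subanalytic sets form the polynomially bounded structure $\mathbb R_{\rm an}$, which is contained in the o-minimal structure $\mathbb R_{\rm an,exp}$. We also need three published results.

**(F1)** [19] An o-minimal structure that is not polynomially bounded defines the exponential function. In a polynomially bounded structure, every positive definable function on $(0,1)$ is $\asymp\varepsilon^a$ for some real $a$.

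**(F2)** [20, Theorem 2.1] Let $h:\mathbb R^N\times\mathbb R\to[0,\infty)$ be definable in a polynomially bounded o-minimal structure. Then $\mathbb R^{N+1}$ is covered by finitely many definable sets, on each of which

$$\tfrac12a(x)|t-\theta(x)|^\lambda\le h(x,t)\le2a(x)|t-\theta(x)|^\lambda,\qquad t\neq\theta(x). \tag{5}$$

Here $\lambda$ is a real number, and $a\ge0$ and $\theta$ are definable functions on $\mathbb R^N$.

**(F3)** [21], [22, Theorem 1.3] If $h$ is globally subanalytic and $h(x,\cdot)$ is integrable for every $x$, then $x\mapsto\int h(x,t)\,dt$ is *constructible*. This means that it is a polynomial in globally subanalytic functions and logarithms of positive ones. In particular, it is definable in $\mathbb R_{\rm an,exp}$.

## 2 Some basic results

No definability is assumed in this section. We begin with a description of the dilating cones.

**Lemma 2.1** *Let $0<\varepsilon<1$ and $y\in Y$.*

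(a) *We have $y\in C_\varepsilon$ if and only if $\|y-x\|\le\varepsilon\langle\beta^*,x\rangle$ for some $x\in C$. In that case, one can take $x=\Pi_C(y+\sigma\beta^*)$ for some $\sigma\ge0$.*

(b) *The following implications hold:*
$$\operatorname{dist}(y,C)\le\frac{\varepsilon\langle\beta^*,y\rangle}{1+\varepsilon}\ \Longrightarrow\ y\in C_\varepsilon\ \Longrightarrow\ \operatorname{dist}(y,C)\le\frac{\varepsilon\langle\beta^*,y\rangle}{1-\varepsilon}.$$

*Proof* The convex function $x\mapsto\|y-x\|-\varepsilon\langle\beta^*,x\rangle$ is continuous and coercive, so it attains its minimum on $C$. The minimum value is Lipschitz in $y$, and it is nonpositive exactly on $\operatorname{cone}(\Theta+\varepsilon B_Y)$. This cone is therefore closed, which proves the equivalence. A minimizer $x\ne y$ satisfies $x=\Pi_C(y+\varepsilon\|y-x\|\beta^*)$ by the optimality condition. If $x=y$, take $\sigma=0$.

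For the first implication in (b), take $x=\Pi_Cy$. Then $\langle\beta^*,x\rangle\ge\langle\beta^*,y\rangle-\|y-x\|\ge\|y-x\|/\varepsilon$. For the second, any $x$ as in (a) satisfies $\langle\beta^*,y\rangle\ge(1-\varepsilon)\langle\beta^*,x\rangle$. □

We next compare the regularization with a relaxation of the residual. Define

$$r(u)=\operatorname{dist}(w-Gu,C),\qquad\gamma(s,p)=J_p(u_0)-\min\{J_p(u):r(u)\le s\}.$$

Since $r$ is convex, $\gamma(\cdot,p)$ is concave and nondecreasing, with $\gamma(0,p)=0$. We put

$$\widetilde\Delta(\varepsilon,p)=\gamma(\varepsilon b(p),p),$$

and we note that

$$\langle\mu,Gu-w\rangle\le\|\mu\|\,r(u)\quad\text{for }\mu\in C^*,\ u\in U. \tag{6}$$

**Lemma 2.2** *Let $B\subset\mathcal P$ be compact. Then $u_\varepsilon\to u_0$ uniformly on $B$. There are $\varepsilon_0,m_0>0$ such that, for $p\in B$ and $0<\varepsilon<\varepsilon_0$,*

$$r(u_\varepsilon)\le2\varepsilon b,\qquad \tfrac12\widetilde\Delta(\varepsilon,p)\le\Delta_\varepsilon(p)\le2\widetilde\Delta(\varepsilon,p),\qquad m_0\varepsilon\le\Delta_\varepsilon(p)\le1. \tag{7}$$

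*Moreover, (P) is regular at $p\in\mathcal P$ if and only if $\Delta_\varepsilon(p)\lesssim\varepsilon$.*

*Proof* The map $u_0(\cdot)$ is a proximal map, and hence continuous. Suppose that $p_j\to p$ and $J_{p_j}(v_j)\le J_{p_j}(u_0(p_j))$. Then $\{v_j\}$ is bounded. If also $r(v_j)\to0$, every cluster point solves (P), so $v_j\to u_0(p)$. This argument applies to the minimizer $v_s$ in the definition of $\gamma(s,p)$ and, by Lemma 2.1(b), to $u_\varepsilon$. Both therefore converge to $u_0$ uniformly on $B$.

For small $\varepsilon$, Lemma 2.1(b) now gives $r(u_\varepsilon)\le2\varepsilon b$ and $v_{\varepsilon b/2}\in F_\varepsilon$. Hence $\gamma(\varepsilon b/2,p)\le\Delta_\varepsilon(p)\le\gamma(2\varepsilon b,p)$, and concavity gives the comparison with $\widetilde\Delta$. By (3), the set $F_\varepsilon$ contains $u_0+\varepsilon b(1+\|G\|)^{-1}q/|q|$. This yields $\Delta_\varepsilon\ge m_0\varepsilon$. The bound $\Delta_\varepsilon\le1$ follows from uniform convergence.

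If (P) has a multiplier $\mu$, then $\gamma(s,p)\le\|\mu\|s$ by (6). Conversely, if $\Delta_\varepsilon(p)\lesssim\varepsilon$, concavity gives $\gamma(s,p)\le Ms$ for some $M$ and all $s\geq 0$. Then $u_0$ minimizes $J_p+Mr$. Since

$$\partial r(u_0)=\{G^*\mu:\mu\in C^*,\ \|\mu\|\le1,\ \langle\mu,w-Gu_0\rangle=0\},$$

a multiplier exists. □

The next result turns (2) into a statement about the dependence of the gap on the target.

**Lemma 2.3** *For $p\in\mathcal P$, we have $\frac\kappa2|u_\varepsilon-u_0|^2\le\Delta_\varepsilon\le|q||u_\varepsilon-u_0|$ and*

$$c(p)=\liminf_{\varepsilon\downarrow0}\frac{\Delta_\varepsilon(p)}{|u_\varepsilon-u_0|},\qquad \nabla\log\Delta_\varepsilon(p)=\kappa\,\frac{u_\varepsilon-u_0}{\Delta_\varepsilon(p)}. \tag{8}$$

*Proof* The first inequality follows from strong convexity and $u_0\in F_\varepsilon$. The second inequality and the formula for $c(p)$ follow from

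$$\Delta_\varepsilon=\langle q,u_\varepsilon-u_0\rangle-\tfrac12\|S(u_\varepsilon-u_0)\|^2-\tfrac\kappa2|u_\varepsilon-u_0|^2.$$

For each $\varepsilon\ge0$, the function $p\mapsto\min_{F_\varepsilon}J_p$ is a Moreau envelope. It is $C^1$, with gradient $\kappa(p-u_\varepsilon(p))$. Subtracting gives $\nabla\Delta_\varepsilon=\kappa(u_\varepsilon-u_0)$. □

This gives a general obstruction to generic transversality.

**Proposition 2.4** *If (2) holds on a nonmeagre subset of $\mathcal P$, then there is an open ball in $\mathcal P$ such that $\Delta_\varepsilon(p)\asymp\Delta_\varepsilon(p')$ for all $p,p'$ in that ball.*

*Proof* By (8), the targets satisfying (2) form the union of the sets

$$E_j=\{p\in\mathcal P:|\nabla\log\Delta_\varepsilon(p)|\le j\text{ for all }0<\varepsilon\le1/j\},\qquad j\ge2.$$

These sets are closed in $\mathcal P$, so one of them contains a ball. On that ball, $\log\Delta_\varepsilon$ is $j$-Lipschitz for every $\varepsilon\le1/j$. □

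## 3 Transversality of the regularized trajectory for generic targets

We first show that the order of the gap varies moderately with the target. We then use o-minimality to pass from this estimate to a bound on the gradient.

Fix a polynomially bounded o-minimal structure $\mathcal R$. Functions given on an $\mathcal R$-definable set are extended by zero. Given finitely many $\mathcal R$-definable functions $h_i:\mathbb R^N\to[0,\infty)$ and $L\ge1$, we write $x\sim_Lx'$ if

$$h_i(x)\le Lh_i(x')\quad\text{and}\quad h_i(x')\le Lh_i(x)\quad\text{for every }i.$$

**Definition 3.1** A function $\varphi:\mathbb R^N\to[0,\infty]$ is *moderate* if there is such a finite family with the following property. For every $L\ge1$, there is $L'\ge1$ such that $\varphi(x)\le L'\varphi(x')$ whenever $x\sim_Lx'$. We then say that the family *controls* $\varphi$.

Nonnegative $\mathcal R$-definable functions are moderate. So are sums, products, maxima, and positive powers of finite moderate functions, and their quotients on a definable set where the denominator is positive. Moderateness is also preserved when a function is set equal to $0$ or $\infty$ on a definable set. In each case, one joins the controlling families and adds the relevant indicator functions.

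We use (F2) in the following form. Given functions $h_i(x,t)$ as above, take a cell decomposition compatible with all the covering sets and the graphs of all the functions $\theta$. This partitions $\mathbb R^N$ into finitely many definable sets $A$, each carrying definable functions $\xi_1<\dots<\xi_k$. Their graphs divide $A\times\mathbb R$ into *bands*. On each band, each $h_i$ satisfies (5), with $\theta$ equal to one of the $\xi_j$. We call this a *preparation in $t$*, and we denote by $\Lambda$ the largest $|\lambda|$ that occurs.

**Lemma 3.2** *If $\varphi(x,t)$ is moderate on $\mathbb R^N\times\mathbb R$, then $\sup_t\varphi(x,t)$ and $\inf_t\varphi(x,t)$ are moderate. If $\varphi$ is also Borel, then $\int\varphi(x,t)\,dt$ is moderate and Borel.*

*Proof* Prepare a controlling family $\{h_i\}$ in $t$. On $\mathbb R^N$, consider the family consisting of

- the indicator functions of the sets $A$;
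- all the coefficients $a$ in (5);
- the differences $\xi_{j+1}-\xi_j$;
- the functions $h_i(x,\xi_j(x))$.

Let $x\sim_Lx'$ for this family. Then $x$ and $x'$ lie in the same set $A$. Let $\pi:\mathbb R\to\mathbb R$ send each $\xi_j(x)$ to $\xi_j(x')$, be affine between these points, and have slope $1$ on the two unbounded intervals. All slopes of $\pi$ lie in $[1/L,L]$, so

$$L^{-1}|t-\xi_j(x)|\le|\pi(t)-\xi_j(x')|\le L|t-\xi_j(x)|\quad\text{for all }t\text{ and }j.$$

The points $(x,t)$ and $(x',\pi(t))$ lie in the same band or on the same graph. By (5) and the choice of the family, $(x,t)\sim_{L_1}(x',\pi(t))$ with $L_1=4L^{1+\Lambda}$. Therefore

$$\varphi(x,t)\le L'\varphi(x',\pi(t))\quad\text{for every }t,$$

where $L'$ depends only on $L$. Taking suprema or infima gives the claim with constant $L'$. Integrating gives it with constant $LL'$, and the integral is Borel by Tonelli's theorem. □

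**Lemma 3.3** *Let $\varphi(\varepsilon,x)$ be moderate on $\mathbb R\times\mathbb R^N$.*

(a) *There is a finite partition of $\mathbb R^N$ such that $\varphi(\varepsilon,x)\asymp\varphi(\varepsilon,x')$ whenever $x$ and $x'$ lie in the same piece.*

(b) *For every $x$, we have $\varphi(2\varepsilon,x)\lesssim\varphi(\varepsilon,x)$.*

(c) *There are $L_0\ge1$ and an $\mathcal R$-definable set $X\subset\mathbb R^{1+N}$ with empty interior that have the following property. If the segment $\{z+t\mathbf e_i:|t|<2\rho\}$ does not meet $X$, then*
$$L_0^{-1}\varphi(z)\le\varphi(z\pm\rho\mathbf e_i)\le L_0\varphi(z).$$

*Proof* Prepare a controlling family in $\varepsilon$. For each $x$, the points $(\varepsilon,x)$ with small $\varepsilon>0$ lie in a single band. Partition $\mathbb R^N$ according to this band and according to which of the functions $a$ and $\xi_j$ vanish at $x$. On each piece, every controlling function is either zero for small $\varepsilon$ or $\asymp\varepsilon^\lambda$, with $\lambda$ independent of $x$. This proves (a) and (b).

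For (c), prepare the family in each variable in turn, and let $X$ be the union of the graphs of all the $\xi_j$. A segment as in the statement lies in a single band of the preparation in the $i$th variable. Its midpoint has distance at least $2\rho$ from each $\xi_j$. Hence (5) gives $z\sim_Lz\pm\rho\mathbf e_i$ with $L=4\cdot2^\Lambda$. □

In class (I), let $\mathcal R$ be the structure that defines $C$. In class (II), let $\mathcal R=\mathbb R_{\rm an}$.

**Lemma 3.4** *In classes (I) and (II), assumption (D) holds in a structure containing $\mathcal R$. Moreover, $r$ is moderate, and $\widetilde\Delta$ is moderate on $(0,1)\times\mathcal P$.*

*Proof* In class (I), both $r$ and the set in (D) are $\mathcal R$-definable.

In class (II), the projection $\Pi_C$ acts pointwise as $\Pi_K$. By Lemma 2.1(a), for $\varepsilon>0$ we have $u\in F_\varepsilon$ exactly when there is $\sigma\ge0$ such that $y=w-Gu$ satisfies

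$$\Big(\int_T|y-\Pi_K(y+\sigma\beta^*)|^2\,dt\Big)^{1/2}\le\varepsilon\int_T\langle\beta^*,\Pi_K(y+\sigma\beta^*)\rangle\,dt.$$

By (F3), this condition is definable in $\mathbb R_{\rm an,exp}$. The set $F_0$ is globally subanalytic, because $u\in F_0$ means that $\{t\in T:y(t)\notin K\}$ has empty interior. Thus (D) holds. The function $r(u)^2=\int_T\operatorname{dist}(y(t),K)^2\,dt$ is moderate by repeated use of Lemma 3.2.

In both classes, $F_0$ is $\mathcal R$-definable and $J_p(u)$ is a polynomial in $(p,u)$. Hence $u_0(\cdot)$, $b$, $\mathcal P$, and

$$g(p,u)=\max\{J_p(u_0(p))-J_p(u),0\}$$

are $\mathcal R$-definable. For $s>0$, we have

$$\gamma(s,p)=\sup_{u\in U}\frac{s\,g(p,u)}{\max\{s,r(u)\}}. \tag{9}$$

Indeed, the minimizer $v_s$ gives "$\le$". The reverse inequality follows from $g(p,u)\le\gamma(r(u),p)$ and the concavity and monotonicity of $\gamma(\cdot,p)$. Putting $s=\varepsilon b(p)$ in (9) and applying Lemma 3.2 $n$ times shows that $\widetilde\Delta$ is moderate. □

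The following lemma converts oscillation bounds into gradient bounds.

**Lemma 3.5** *Assume that (D) holds in a structure $\mathcal S$, and let $X\subset\mathbb R^{1+n}$ be $\mathcal S$-definable with empty interior. Then there is a nonempty closed $\mathcal S$-definable set $Z\subset\mathbb R^n$, with $\dim Z<n$, that has the following property.*

*Let $B$ be a closed ball of radius $R$, centered at $p\in\mathcal P$ and disjoint from $Z$. Then $B\subset\mathcal P$, and there is $\varepsilon_0>0$ such that $(0,\varepsilon_0)\times B$ does not meet $X$ and*

$$\kappa\frac{|u_\varepsilon-u_0|}{\Delta_\varepsilon(p)}\le\frac{\sqrt n}{\rho}\max_{i,\pm}\left|\log\frac{\Delta_\varepsilon(p\pm\rho\mathbf e_i)}{\Delta_\varepsilon(p)}\right|\qquad(0<\varepsilon<\varepsilon_0,\ 0<\rho\le R). \tag{10}$$

*Proof* The set $\mathcal P$ and the function $\Delta$ are $\mathcal S$-definable. By cell decomposition, $(0,1)\times\mathcal P$ is the disjoint union of a definable set $X'$ with $\dim X'\le n$ and finitely many open definable sets. We can arrange that these open sets avoid $X$, and that on each of them $\Delta$ is $C^2$ and every function

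$$\Delta\,\partial_{p_i}^2\Delta-(\partial_{p_i}\Delta)^2$$

has constant sign.

Let $Z'=\{p:(0,p)\in\operatorname{cl}X'\}$. Since $\{0\}\times Z'\subset\operatorname{cl}X'\setminus X'$, we have $\dim Z'<n$. Let $Z$ be the union of $Z'$, the boundary of $\mathcal P$, and the origin.

A ball $B$ as in the statement lies in $\mathcal P$. By compactness, $(0,\varepsilon_0)\times B$ avoids $X'$ for some $\varepsilon_0>0$. This product is connected, so it lies in one of the open sets. Consequently, $t\mapsto\log\Delta_\varepsilon(p+t\mathbf e_i)$ is convex or concave on $[-R,R]$. Its derivative at $0$ lies between the difference quotients over $[-\rho,0]$ and $[0,\rho]$. Now (8) gives (10). □

We can now answer our question for the two classes.

**Theorem 3.6** *Assume that (P) belongs to class (I) or class (II). Then there are $c_0>0$ and a nonempty closed set $Z\subset\mathbb R^n$, definable in an o-minimal structure and of dimension less than $n$, such that*

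$$-DJ_p(u_0)(d)\ge c_0\operatorname{dist}(p,Z)\quad\text{for every }p\in\mathcal P\text{ and every }d\in\mathbb T.$$

*In particular, (2) holds on an open dense subset of $\mathcal P$ of full measure.*

*Proof* By Lemma 3.4, we can apply Lemma 3.3(c) to $\widetilde\Delta$. Let $X$ and $L_0$ be the resulting set and constant, and take $Z$ from Lemma 3.5.

Since $c(p)\ge0$, it suffices to consider $p\in\mathcal P\setminus Z$. Put $\rho=\operatorname{dist}(p,Z)/3$, and let $B$ be the closed ball of radius $2\rho$ about $p$. For small $\varepsilon$, the set $\{\varepsilon\}\times B$ avoids $X$. Lemma 3.3(c) and (7) then give

$$\frac1{4L_0}\le\frac{\Delta_\varepsilon(p\pm\rho\mathbf e_i)}{\Delta_\varepsilon(p)}\le4L_0.$$

By (10) and (8), the assertion holds with $c_0=\kappa/(3\sqrt n\log(4L_0))$. □

Thus $u_0$ is generically a strict local minimizer of $-J_p$ over the trajectory, by [5, Theorem 3.1]. We record three further consequences. The last one concerns the Bishop–Phelps cones $D_\delta=\{u:-DJ_p(u_\delta)(u)\ge\eta|u|\}$ of [5].

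**Corollary 3.7** *In the setting of Theorem 3.6, let $p\in\mathcal P\setminus Z$.*

(a) *For any choice of multipliers, $|u_\varepsilon-u_0|\asymp\Delta_\varepsilon\asymp\varepsilon\|\mu_\varepsilon\|$.*

(b) *The order of $|u_\varepsilon-u_0|$ belongs to a finite list that does not depend on $p$. In class (I), the list consists of powers $\varepsilon^a$ with $0<a\le1$.*

(c) *The set $\mathbb T$ is a singleton. For $0<\eta<c(p)$, there is $\bar\varepsilon>0$ such that $\Phi(\varepsilon')-\Phi(\varepsilon)\in D_\delta$ whenever $0\le\varepsilon\le\varepsilon'\le\bar\varepsilon$ and $0\le\delta\le\bar\varepsilon$.*

*Proof* (a) The first equivalence follows from Theorem 3.6 and Lemma 2.3. By (3) and (4) with $u=u_0$,

$$\varepsilon b\|\mu_\varepsilon\|\le\langle\mu_\varepsilon,w-Gu_0\rangle\le\Delta_\varepsilon.$$

For the converse, let $\psi(\tau)=\inf\{r(u):g(p,u)\ge\tau\}$. This function is moderate by Lemma 3.2, so $\psi(2\tau)\lesssim\psi(\tau)$ by Lemma 3.3(b). If $g(p,u)\ge2\Delta_\varepsilon$, then (4) and (6) give $\Delta_\varepsilon\le\|\mu_\varepsilon\|r(u)$. Hence

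$$\Delta_\varepsilon\le\|\mu_\varepsilon\|\psi(2\Delta_\varepsilon)\lesssim\|\mu_\varepsilon\|\psi(\Delta_\varepsilon)\le\|\mu_\varepsilon\|r(u_\varepsilon)\lesssim\varepsilon\|\mu_\varepsilon\|.$$

(b) Apply Lemma 3.3(a) to $\widetilde\Delta$, and use (7) and part (a). In class (I), the gap is $\mathcal R$-definable, so (F1) gives $\Delta_\varepsilon\asymp\varepsilon^a$. We have $0<a\le1$ because $\varepsilon\lesssim\Delta_\varepsilon\to0$.

(c) The curve $\Phi$ is definable, continuous at $0$, and not constant near $0$. For small $\varepsilon>0$, it is therefore $C^1$ with nonzero derivative, and $\Phi'/|\Phi'|$ has a limit $d$ at $0$. Take any closed convex cone with $d$ in its interior. By integration, it contains all the chords $\Phi(\varepsilon')-\Phi(\varepsilon)$ with $0\le\varepsilon\le\varepsilon'\le\bar\varepsilon$, once $\bar\varepsilon$ is small. Thus $\mathbb T=\{d\}$. The claim follows because $-DJ_p(u_\delta)(d)\to c(p)>\eta$. □

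In an arbitrary o-minimal structure, at most one logarithm is lost.

**Theorem 3.8** *Assume (D). There is a nonempty closed definable set $Z\subset\mathbb R^n$ with $\dim Z<n$ such that, for every $p\in\mathcal P\setminus Z$,*

$$\limsup_{\varepsilon\downarrow0}\frac{|u_\varepsilon-u_0|}{\Delta_\varepsilon(p)\log(1/\varepsilon)}\le\frac{\sqrt n}{\kappa\operatorname{dist}(p,Z)}. \tag{11}$$

*If (P) is regular at such a target, then (2) holds and $|u_\varepsilon-u_0|\asymp\varepsilon$.*

*Proof* Take $Z$ from Lemma 3.5 with $X=\emptyset$. The function $M(p)=\limsup_{\varepsilon\downarrow0}\Delta_\varepsilon(p)/\varepsilon$ is definable. We may therefore enlarge $Z$ so that, near each point of $\mathcal P\setminus Z$, the function $M$ is either identically infinite or finite and continuous.

Let $\rho<\operatorname{dist}(p,Z)$. By (7), the oscillation of $\log\Delta_\varepsilon$ on the closed ball of radius $\rho$ about $p$ is at most $\log(1/(m_0\varepsilon))$ for small $\varepsilon$. Inserting this into (10) and letting $\rho\uparrow\operatorname{dist}(p,Z)$ gives (11).

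If (P) is regular at $p$, then $M(p)<\infty$ by Lemma 2.2. Thus $M$ is bounded on a small closed ball $B$ about $p$. By concavity, $\widetilde\Delta(\varepsilon,p')/\varepsilon$ is at most its limit at $\varepsilon=0$, and this limit is at most $2M(p')$ by (7). Therefore

$$m_0\varepsilon\le\Delta_\varepsilon(p')\le4M(p')\varepsilon\quad\text{for }p'\in B\text{ and small }\varepsilon.$$

The right-hand side of (10) is then bounded, and both remaining claims follow from Lemma 2.3. □

Finally, we use transversality to compute the rate for semi-infinite programs. We consider the following subclass of (II).

- **(SI)** The set $T\subset\mathbb R^m$ is compact, subanalytic, and equal to the closure of its interior. We have $C=L^2_+(T)$ and $(Gu)(t)=\langle k(t),u\rangle$, where $k$ and $w$ are continuous and subanalytic on $T$, and $\beta^*$ is globally subanalytic. There is $\hat u$ with $G\hat u<w$ everywhere on $T$.

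Such a problem need not be regular, since its multipliers are measures that need not belong to $L^2(T)$.

Fix $p\in\mathcal P$. Let $f=w-Gu_0$ be the slack and $T_0=\{t\in T:f(t)=0\}$ the contact set. For $t\in T_0$ and $s,\rho>0$, put

$$W(s,t,\rho)=\operatorname{vol}\{t'\in T:|t'-t|<\rho,\ f(t')\le s\}>0.$$

By (F3) and the Puiseux expansion of subanalytic functions, $W(\cdot,t,\rho)$ is, near $0$, a polynomial in $\log s$ with convergent Puiseux series as coefficients. Hence it has order $s^\lambda|\log s|^\ell$ for some rational $\lambda\ge0$ and some integer $\ell\ge0$.

By Lemmas 3.2 and 3.3(a), only finitely many of these orders occur. Since $W$ is monotone in $\rho$, the order is the same for all small $\rho$. We denote it by $\nu_t(s)$. The orders $\nu_t$ are totally ordered by $\lesssim$.

The Slater condition provides finite representations [23, Section 5.4]

$$q=\sum_jm_jk(t_j),\qquad m_j>0,\quad t_j\in T_0. \tag{12}$$

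Let $\nu(s)=s^\lambda|\log s|^\ell$ be the largest of the orders $\nu_t$ for which some representation (12) has $\nu\lesssim\nu_{t_j}$ for all $j$.

**Theorem 3.9** *Assume (SI). For every $p\in\mathcal P$ satisfying (2), and hence for every $p\in\mathcal P$ outside the set $Z$ of Theorem 3.6,*

$$|u_\varepsilon-u_0|\asymp\omega(\varepsilon):=\left(\frac{\varepsilon^2}{|\log\varepsilon|^{\ell}}\right)^{1/(2+\lambda)}.$$

*Proof* We note that $\omega^2\nu(\omega)\asymp\varepsilon^2$.

For the upper bound, take a representation (12) with $\nu\lesssim\nu_{t_j}$ for all $j$, and put $\tau=|u_\varepsilon-u_0|$. By (2), we have $\langle q,u_\varepsilon-u_0\rangle\gtrsim\tau$. Since $k$ is continuous, there are $\eta,\rho>0$ such that, for each small $\varepsilon$, some index $j$ satisfies

$$\langle k(t),u_\varepsilon-u_0\rangle\ge2\eta\tau\quad\text{for all }t\in T\text{ with }|t-t_j|<\rho.$$

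At those points where also $f\le\eta\tau$, we have $Gu_\varepsilon-w\ge\eta\tau$. Thus

$$\varepsilon^2\gtrsim r(u_\varepsilon)^2\ge\eta^2\tau^2W(\eta\tau,t_j,\rho)\gtrsim\tau^2\nu(\tau).$$

As $s\nu(s)$ is increasing near $0$, this gives $\tau\lesssim\omega$.

For the lower bound, let $T'=\{t\in T_0:\nu_t(s)/\nu(s)\to\infty\text{ as }s\downarrow0\}$. This set is compact, because $\nu_{t'}\lesssim\nu_t$ for all $t'\in T_0$ near $t$. Since $\langle k(t),\hat u-u_0\rangle<0$ on $T_0$, the convex cone generated by $k(T')$ is closed. By the maximality of $\nu$, it does not contain $q$. Separate $q$ from this cone and add a small positive multiple of $\hat u-u_0$. We obtain $d$ with

$$\langle q,d\rangle>0,\qquad\langle k(t),d\rangle<0\quad\text{for }t\in T'.$$

If $T'$ is empty, take $d=q$.

Let $T_d=\{t\in T:\langle k(t),d\rangle\ge0\}$. Every point $t$ of the compact set $T_0\cap T_d$ has $\nu_t\lesssim\nu$. Cover this set by finitely many small balls on which these orders are attained. On the rest of $T_d$, the slack is bounded away from zero. Hence $\operatorname{vol}\{t\in T_d:f(t)\le s\}\lesssim\nu(s)$, and

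$$r(u_0+\omega d)^2=\int_{T_d}\big(\omega\langle k,d\rangle-f\big)_+^2\,dt\lesssim\omega^2\nu(\omega)\asymp\varepsilon^2.$$

On the other hand, $J_p(u_0)-J_p(u_0+\omega d)\asymp\omega$. The concavity of $\gamma$ and (7) give $\Delta_\varepsilon\gtrsim\omega$. By Lemma 2.3, $|u_\varepsilon-u_0|\gtrsim\omega$. □

**Remark 3.10** Suppose that $f$ is analytic and not identically zero near an interior contact point $t$. Then the power of $s$ in $\nu_t$ is the real log canonical threshold of $f$ at $t$; see [24] for these volume asymptotics. If all contact points are nondegenerate interior minima of $f$, then $\lambda=m/2$, $\ell=0$, and $\omega(\varepsilon)=\varepsilon^{4/(4+m)}$.

## 4 Examples

In all the examples, $S=0$, $z_d=0$, and $\kappa=1$, so that $u_0$ is the projection of $p$ onto $F_0$. In the $L^2$ examples, $\beta^*=1$. In the others, $\beta^*$ is arbitrary.

**Example 4.1** Let $n=1$, $T=[0,1]$, $k=-1$, and $w(t)=-t$. For $p=0$, this is [5, Example 4.2], where the error is tabulated numerically. For every $p<1$, we have $u_0=1$, $f(t)=1-t$, and $c(p)=1-p$. Theorem 3.9 gives $|u_\varepsilon-u_0|\asymp\varepsilon^{2/3}$. Letting $p\uparrow1$ shows that the distance in Theorem 3.6 cannot be replaced by a smaller power of it.

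Next, let $n=1$, $T=[0,1]^2$, $k=1$, $w(t)=t_1t_2$, and $p>0$. Then $u_0=0$ and $c(p)=p$. The largest order is $\nu(s)=s|\log s|$, attained at the origin. Hence

$$|u_\varepsilon-u_0|\asymp\Delta_\varepsilon\asymp\varepsilon^{2/3}|\log\varepsilon|^{-1/3}.$$

By (F1), this gap is not definable in any polynomially bounded structure, although the data are polynomial.

**Example 4.2** We show that exceptional targets occur, and that the square root in the general estimate can be attained at them. Let $T=[0,1]$, $k(t)=(1,t)$, $w(t)=t^3$, and $p=(1,0)$. Then (SI) holds and $u_0=0$.

For small $\tau>0$, the point $(\tau,-\sqrt\tau)$ lowers the objective by at least $\tau/4$, and its squared residual is at most $\tau^{5/2}/3$. Thus $\Delta_\varepsilon\gtrsim\varepsilon^{4/5}$.

Now write $u_\varepsilon=(\tau,\sigma)$. From $\Delta_\varepsilon=\tau-(\tau^2+\sigma^2)/2$, we get $\tau\ge\Delta_\varepsilon$ and $|\sigma|\le\sqrt{2\tau}$. We have $\tau+\sigma t-t^3\ge\tau/2$ for $0\le t\le\frac14\min\{\tau/|\sigma|,\tau^{1/3}\}$. Therefore

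$$\varepsilon^2\gtrsim\tau^2\min\{\tau/|\sigma|,\tau^{1/3}\}\gtrsim\tau^{5/2}.$$

It follows that $\tau\asymp\Delta_\varepsilon\asymp\varepsilon^{4/5}$. The first inequality then forces $|\sigma|\asymp\sqrt\tau$, so

$$|u_\varepsilon-u_0|\asymp\sqrt{\Delta_\varepsilon}\asymp\varepsilon^{2/5}.$$

Here $\nu(s)=s^{1/3}$, for which the formula of Theorem 3.9 would give $\varepsilon^{6/7}$. Thus (2) cannot be omitted from that theorem.

**Example 4.3** We show that the logarithm in (11) can be attained on an open set of targets. Let

$$K_{\exp}=\operatorname{cl}\{(x,y,z):y>0,\ ye^{x/y}\le z\},\qquad C=K_{\exp}\times K_{\exp}\subset\mathbb R^6.$$

For $u=(x_1,x_2,y)$, define $w-Gu=(x_1,y,0,\,x_2,y,1)$. Assumption (D) holds, and $F_0=\{x_1\le0,\ x_2\le0,\ y=0\}$.

Let $p=(p_1,p_2,p_3)$ with $p_1,p_2>0$. Then $u_0=0$ and $p\in\mathcal P$. Put $P=p_1+p_2$ and $a=p_1/P$. We claim that

$$\Delta_\varepsilon(p)\asymp\varepsilon^{a},\qquad|u_\varepsilon-u_0|\asymp\varepsilon^{a}\log(1/\varepsilon). \tag{13}$$

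Choose $\eta>0$ with $p_3-P\log\eta=1$. For small $s>0$, take

$$y=\eta s^a,\qquad x_1=y\log(s/y),\qquad x_2=y\log(1/y).$$

Then $r(u)\le s$, $\langle p,u\rangle=y$, and $|u|^2=o(y)$. Hence $\gamma(s,p)\gtrsim s^a$, and so $\Delta_\varepsilon\gtrsim\varepsilon^a$.

Now let $u_\varepsilon=(x_1,x_2,y)$ and $s=2\varepsilon b$, so that $r(u_\varepsilon)\le s$. By convexity of the exponential, every point $(x',y',z')\in K_{\exp}$ satisfies

$$x'\le(\xi-1)y'+e^{-\xi}z'\quad\text{for all }\xi\in\mathbb R.$$

Fix $\sigma\in\mathbb R$. Apply this inequality to the two components of $\Pi_C(w-Gu_\varepsilon)$, with $\xi_1=\sigma+(1-a)\log s$ and $\xi_2=\sigma-a\log s$. Since $s|\log s|=o(s^a)$, we obtain

$$x_i\le(\xi_i-1)y+(e^{-\sigma}+o(1))s^a,\qquad i=1,2. \tag{14}$$

As $p_1\xi_1+p_2\xi_2=P\sigma$, it follows that

$$0<\Delta_\varepsilon\le\langle p,u_\varepsilon\rangle\le\big(P(\sigma-1)+p_3\big)y+\big(Pe^{-\sigma}+o(1)\big)s^a.$$

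We make three choices of $\sigma$ in this inequality.

- If the coefficient of $y$ is $0$, we get $\Delta_\varepsilon\le\langle p,u_\varepsilon\rangle\lesssim s^a$.
- If the coefficient is $-1$, we get $y\le O(s^a)$.
- If $\sigma$ is large, the coefficient is positive and the last term is at most $\Delta_\varepsilon/2$. This gives $y\gtrsim s^a$.

Thus $y\asymp\Delta_\varepsilon\asymp s^a$ and $p_1x_1+p_2x_2=O(s^a)$. By (14) with $\sigma=0$, we have $-x_1\gtrsim s^a|\log s|$ and $x_2\le O(s^a|\log s|)$. Consequently $-x_1\asymp x_2\asymp s^a|\log s|$, which proves (13).

In particular, (2) fails at every target with $p_1,p_2>0$. The exponent $a$ varies continuously with the target, in contrast with Corollary 3.7(b).

**Corollary 4.4** *For an o-minimal structure $\mathcal S$, the following statements are equivalent.*

(a) *$\mathcal S$ is polynomially bounded.*

(b) *For every problem (P) with $Y$ finite-dimensional and $C$ definable in $\mathcal S$, condition (2) holds on a dense subset of $\mathcal P$.*

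*Proof* Theorem 3.6 shows that (a) implies (b). If (a) fails, then $K_{\exp}$ is definable in $\mathcal S$ by (F1), and Example 4.3 contradicts (b). □

**Example 4.5** Without (D), transversality can be exceptional even for two unknowns. Let $Y=\ell^2$ and $C=\ell^2_+$, and let $\{k_j\}$ be dense in the unit circle of $\mathbb R^2$. Put $(Gu)_j=2^{-j}\langle k_j,u\rangle$ and $w_j=2^{-j}$. Then $F_0$ is the unit disc, $\mathcal P=\{|p|>1\}$, and $u_0=p/|p|$.

By complementarity, (P) is regular exactly when $p/|p|$ is one of the $k_j$. The regular and the nonregular targets are therefore both dense in $\mathcal P$. By Lemma 2.2, the order of the gap is not constant on any ball. Proposition 2.4 shows that (2) holds only on a meagre set of targets.

## 5 Conclusions

For problems with finitely many unknowns, the generic validity of (2) depends on the tameness of the constraints rather than on the existence of multipliers. In classes (I) and (II), the condition holds outside a set of lower dimension. There it yields a two-sided a posteriori estimate and, under (SI), an explicit convergence rate. Under (D) alone, the improved estimate holds generically up to a logarithm, and exponential cones show that this loss can occur on an open set.

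Class (II) includes state-constrained linear control problems with finitely many control parameters, provided that the states and the bound are analytic near a compact subanalytic constraint region. Our proofs use the finite dimension of $U$ in an essential way, and we make no claim for distributed controls. It would be interesting to know whether Theorem 3.6 has an analogue for an infinite-dimensional space $U$ when $G$ takes its values in a space of analytic functions.

## References

1. Khan, A.A., Sama, M.: A new conical regularization for some optimization and optimal control problems: convergence analysis and finite element discretization. Numer. Funct. Anal. Optim. **34**, 861–895 (2013)
2. Borwein, J.M., Zhuang, D.: Super efficiency in vector optimization. Trans. Amer. Math. Soc. **338**, 105–122 (1993)
3. López, R., Sama, M.: Stability and sensitivity analysis for conical regularization of linearly constrained least-squares problems in Hilbert spaces. J. Math. Anal. Appl. **456**, 476–495 (2017)
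4. Huerga, L., Khan, A., Sama, M.: A Henig conical regularization approach for circumventing the Slater conundrum in linearly $\ell^p_+$-constrained least squares problems. J. Appl. Numer. Optim. **1**, 117–129 (2019)
5. Khan, A., Sama, M.: Stability analysis of conically perturbed linearly constrained least-squares problems by optimizing the regularized trajectories. Optim. Lett. **15**, 2127–2145 (2021)
6. Bolte, J., Daniilidis, A., Lewis, A.S.: Generic optimality conditions for semialgebraic convex programs. Math. Oper. Res. **36**, 55–70 (2011)
7. Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. **26**, 513–534 (2016)
8. Bolte, J., Hochart, A., Pauwels, E.: Qualification conditions in semialgebraic programming. SIAM J. Optim. **28**, 1867–1891 (2018)
9. Sturm, J.F.: Error bounds for linear matrix inequalities. SIAM J. Optim. **10**, 1228–1248 (2000)
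10. Lindstrom, S.B., Lourenço, B.F., Pong, T.K.: Error bounds, facial residual functions and applications to the exponential cone. Math. Program. **200**, 229–278 (2023)
11. Parusiński, A.: Lipschitz stratification of subanalytic sets. Ann. Sci. École Norm. Sup. **27**, 661–696 (1994)
12. Loi, T.L.: Verdier and strict Thom stratifications in o-minimal structures. Illinois J. Math. **42**, 347–356 (1998)
13. Halupczok, I., Yin, Y.: Lipschitz stratifications in power-bounded o-minimal fields. arXiv:1509.02376
14. Valette, G.: Lipschitz triangulations. Illinois J. Math. **49**, 953–979 (2005)
15. Buggenhout, T., Stout, M., Vandebrouck, L.: Approximating parametric suprema for constructible and power-constructible functions. arXiv:2602.23126 (2026)
16. Hintermüller, M., Schiela, A., Wollner, W.: The length of the primal-dual path in Moreau–Yosida-based path-following methods for state constrained optimal control. SIAM J. Optim. **24**, 108–126 (2014)
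17. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)
18. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
19. Miller, C.: Exponentiation is hard to avoid. Proc. Amer. Math. Soc. **122**, 257–259 (1994)
20. van den Dries, L., Speissegger, P.: O-minimal preparation theorems. In: Model Theory and Applications, Quad. Mat., vol. 11, pp. 87–116. Aracne, Rome (2002)
21. Comte, G., Lion, J.-M., Rolin, J.-P.: Nature log-analytique du volume des sous-analytiques. Illinois J. Math. **44**, 884–888 (2000)
22. Cluckers, R., Miller, D.J.: Stability under integration of sums of products of real globally subanalytic functions and their logarithms. Duke Math. J. **156**, 311–348 (2011)
23. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
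24. Arnold, V.I., Gusein-Zade, S.M., Varchenko, A.N.: Singularities of Differentiable Maps, vol. II. Birkhäuser, Boston (1988)
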